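# Approximating the test cover problem in single-exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The test cover problem asks for the smallest number $\tau^*$ of given subsets of an $m$-element set that suffice to tell all elements apart. In polynomial time its best performance ratio is logarithmic, as for set covering. We study time $2^{O(m)}$, in which set covering can be solved exactly, and give an algorithm with performance ratio $O(\log\log\tau^*)$.

We prove that this order cannot be improved, unless systems of $N$ quadratic equations in $N$ unknowns over $\mathbb F_2$ can be solved in time $2^{o(N)}$. Under the same proviso, no constant ratio is attainable in time $2^{O(m)}$. In terms of $m$ alone, the ratio $\ln\ln m+O(1)$ is attainable, and a ratio $o(\log\log m)$ would solve 3SAT with $N$ clauses in time $2^{O(N/(\log N)^{1-\epsilon})}$ for every $\epsilon>0$.

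## 1 Introduction

An instance of the *test cover problem* (TCP) has $m$ *items* and $n$ distinct sets of items, called *tests*. A collection of tests assigns to each item a *signature*, the set of its members that contain the item. The collection is a *test cover* if all signatures are different. We wish to find a test cover of minimum size $\tau^*$. Writing $\log$ for the binary logarithm, we have $\log m\le\tau^*<m$ whenever a test cover exists.

The problem models the selection of binary attributes for diagnosis and identification. Its approximability has mostly been studied through the *set covering problem* (SCP). A TCP instance is an SCP instance on the item pairs, and Moret & Shapiro [14] gave a reduction in the other direction. De Bontridder et al. [6] concluded from it that the ratio $O(\log m)$ of the greedy algorithm has the best order possible in polynomial time, unless P = NP. Berman, DasGupta & Kao [2] later obtained the ratio $1+\ln m$.

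We ask how far this ratio can be improved in *single-exponential* time, that is, in time $2^{O(m)}$. Since $n\le 2^m$, this bound absorbs any polynomial in the input size. The SCP on $M$ elements is solved by dynamic programming over $2^M$ states. Lower bounds inherited from the SCP, including those for subexponential time [4], therefore say nothing about our question. For the TCP, dynamic programming runs over partitions and takes time $2^{O(m\log m)}$; see Chakraborty et al. [3]. We know of no earlier inapproximability result for the TCP in single-exponential time.

In Section 2 we combine known ideas to obtain the ratio $\ln\ln m+O(1)$. In Section 3 we give a new algorithm with ratio $O(\log\log\tau^*)$.

Section 4 contains the matching lower bound. It rests on the following assumption.

**Hypothesis Q.** *No algorithm decides in time $2^{o(N)}$ whether $N$ quadratic equations in $N$ unknowns over $\mathbb F_2$ have a common solution.*

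The fastest algorithms known to us for this problem are exponential; see, e.g., Dinur [7]. We do not use the exponential time hypothesis for 3SAT, which is reported to be false [11] [13]. Hypothesis Q asks for less. A formula with $N$ clauses yields a sparse quadratic system of size $O(N)$, whereas a general system has on the order of $N^3$ coefficients.

Under Hypothesis Q we exclude the ratio $(\frac12-\epsilon)\log\log\tau^*+O(1)$. The best ratio in single-exponential time, as a function of $\tau^*$, is then $\Theta(\log\log\tau^*)$. We do not determine the leading constant. The hard instances may have superpolynomially many tests, and their gap is of order $\log\log\log m$. With other parameters, our construction reduces 3SAT to a gap of order $\log\log m$. We state that result as an implication only, and make no conjecture about 3SAT at the scale involved. An algebraic lemma used in both reductions is proved in Appendix A.

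## 2 The general TCP

A collection of tests partitions the items into *classes* of equal signature. Let $r(x)$ be the logarithm of the size of the class of item $x$, and let
$$\Phi=\sum_x r(x).$$
The *gain* of a test is the amount by which its addition decreases $\Phi$. If the test splits a class $C$ in proportions $q$ and $1-q$, then $C$ contributes $|C|H(q)$ to the gain, where $H$ is the binary entropy function. For $q\le\frac12$ we have $2q\le H(q)\le 2q\log(1/q)$.

Fix an optimal test cover $X_1,\dots,X_{\tau^*}$, and let $X_i$ split $C$ in proportions $q_i\le\frac12$ and $1-q_i$. The signature of a uniformly random item of $C$ under this cover has entropy $\log|C|$. By subadditivity of entropy,
$$\sum_i H(q_i)\ge\log|C|. \tag{1}$$
Multiplying by $|C|$ and summing over the classes, we see that some test has gain at least $\Phi/\tau^*$.

Greedy selection by information content is due to Berman et al. [2]. Stopping a greedy algorithm early and finishing exactly was proposed for the SCP by Cygan, Kowalik & Wykurz [5]. Together these ideas give the following.

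**Lemma 2.1** *A collection with $\Phi\le\lambda m$, where $\lambda\ge1$, can be extended to a test cover in time $2^{O(m)}$ by adding at most $(\ln\lambda+2)\tau^*$ tests.*

PROOF. Add tests of maximum gain until $\Phi\le m$. This takes at most $\lceil\tau^*\ln\lambda\rceil$ steps. The resulting partition has at most $\prod_C|C|^{|C|}=2^\Phi\le2^m$ refinements. Breadth-first search over these finds a smallest completion, which has at most $\tau^*$ tests. □

The empty collection has $\Phi=m\log m$.

**Theorem 2.1** *The* TCP *has a single-exponential algorithm with performance ratio $\ln\log m+2$.*

## 3 The TCP with a small optimum

Write $t=\tau^*$ and $\ell=\lceil\log t\rceil$. We aim at a ratio $O(\log\ell)$. By Theorem 2.1 we may assume that $\ell\ge8$ and $t\le m^{1/5}$. By trying all values we may assume that $t$ is known.

### 3.1 Shrinking almost all classes

Greedy selection by gain halves the average of $r(x)$ with $O(t)$ tests. A different potential achieves this for almost every individual item.

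**Lemma 3.1** *To any collection one can add, in polynomial time, at most $48t$ tests so that the new values $r'$ satisfy $r'(x)\le\max\{r(x)/2,\ell^2\}$ for all but $m/t^2$ items.*

PROOF. For each initial class $A$ with $\log|A|>\ell^2$, put $\alpha_A=\ell/\log|A|$. As tests are added, call a class $C$ inside such an $A$ *active* if $|C|>|A|^{1/2}$, and give it weight $|C|^{1+\alpha_A}$. Let $\Psi$ be the total weight of the active classes. Initially $\Psi\le2^\ell m$. We repeatedly add a test that decreases $\Psi$ most.

Consider an active class $C\subset A$, and write $\alpha=\alpha_A$. The test $X_i$ removes at least a fraction
$$1-q_i^{1+\alpha}-(1-q_i)^{1+\alpha}\ge q_i(1-q_i^\alpha)$$
of its weight. If $q_i\ge1/t$, then $\alpha\log(1/q_i)\le1$. Since $1-2^{-z}\ge z/2$ on $[0,1]$, the fraction is then at least $\frac\alpha2q_i\log(1/q_i)\ge\frac\alpha4H(q_i)$.

The indices with $q_i<1/t$ contribute at most $tH(1/t)\le2\ell\le\frac14\log|A|$ to the sum in (1). The other indices therefore contribute at least $\frac14\log|A|$. Hence the $t$ fractions add up to at least $\alpha\log|A|/16=\ell/16$.

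It follows that some test removes at least a fraction $\ell/(16t)$ of $\Psi$. After $48t$ steps we have $\Psi\le e^{-3\ell}2^\ell m<m/t^2$, with enough slack to allow for finite precision. The number of items in active classes is at most $\Psi$, and all other items satisfy the claim. □

### 3.2 The algorithm

We describe an algorithm that reads $O(m)$ bits of advice. It is run on all advice strings, and the smallest test cover found is returned.

Identify tests with their incidence vectors in $\mathbb R^m$. For $i=1,\dots,t$ the algorithm keeps a family $\mathcal F_i$ of candidates for $X_i$, which initially contains all tests. Let $c_i$ be the point of minimum Euclidean norm in the convex hull of $\mathcal F_i$. In polynomial time one can compute $c_i$ [10] and express it as a convex combination of at most $m+1$ members of $\mathcal F_i$.

An *attempt* starts from the empty collection and has four phases.

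1. For each $i$, add a test $Y_i$, chosen by the advice from the convex combination for $c_i$.
2. Apply Lemma 3.1 $k=\lceil\log(8\ell^2)\rceil$ times.
3. While $\Phi>4\ell^2m$, add a test of gain at least $\ell\Phi/(4t)$. If there is none, the attempt *stalls*.
4. Complete the collection by Lemma 2.1.

Suppose that an attempt stalls. Call a current class *large* if it has more than $2^{\ell^2}$ items. The *outline* of a test is the set of large classes of which it contains more than half. The advice now names an index $i$ and an outline, and all tests with a different outline are deleted from $\mathcal F_i$. The collection is discarded and a new attempt begins. A run is abandoned if a family becomes empty or more than $t^3$ attempts stall.

Phase 3 adds at most $4t$ tests, because it starts with $\Phi\le m\log m\le mt$. An attempt that does not stall thus yields a test cover of size at most
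$$t+48kt+4t+(\ln(4\ell^2)+2)t=O(t\log\ell). \tag{2}$$
It remains to show that suitable advice leads to such an attempt. We measure the error of the points $c_i$ at item $x$ by
$$D(x)=\sum_i|c_i(x)-X_i(x)|.$$

**Lemma 3.2** *The tests $Y_i$ can be chosen so that, after phase 2, all but $m/t$ items satisfy $r(x)\le D(x)/\ell+\ell^2$.*

PROOF. Draw the $Y_i$ independently according to the convex combinations. Let $J(x)=\{i:Y_i(x)\ne X_i(x)\}$. Then $|J(x)|$ is a sum of independent indicators with total mean $D(x)$, so $\mathbb E\,2^{|J(x)|}\le e^{D(x)}\le 4^{D(x)}$. By Markov's inequality, $|J(x)|>2D(x)+2\ell$ has probability at most $1/t^2$. Fix an outcome in which this happens for at most $m/t^2$ items.

Let $A$ be a class after phase 1 with $\log|A|>\ell^2$. Since the $X_i$ form a test cover, different items of $A$ have different sets $J(x)$. The number of them with $|J(x)|\le\log|A|/(4\ell)$ is therefore at most
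$$(t+1)^{\log|A|/(4\ell)}\le|A|^{1/2}\le|A|/t^2.$$
So after phase 1, all but $2m/t^2$ items satisfy
$$r(x)\le\max\{\ell^2,4\ell|J(x)|\}\le8\ell D(x)+8\ell^2.$$
After phase 2, all but $(k+2)m/t^2\le m/t$ items satisfy $r(x)\le\max\{D(x)/\ell+1,\ell^2\}$. □

The next step is an energy increment argument, of the kind used for weak regularity [8].

**Lemma 3.3** *Let $X_i\in\mathcal F_i$ for all $i$, and let the $Y_i$ be as in Lemma 3.2. If the attempt stalls, then there is an $i$ such that restricting $\mathcal F_i$ to the outline of $X_i$ increases $\|c_i\|_2^2$ by at least $m/t^2$.*

PROOF. Let $U$ be the union of the large classes. Items outside $U$ have $r(x)\le\ell^2$, and the exceptional items of Lemma 3.2 contribute at most $(m/t)\log m\le m$ to $\Phi$. Hence
$$\Phi\le\frac1\ell\sum_{x\in U}D(x)+2\ell^2m.$$
As $\Phi>4\ell^2m$, we obtain $\sum_{x\in U}D(x)\ge\ell\Phi/2$. For some $i$, therefore,
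$$\sum_{x\in U}|c_i(x)-X_i(x)|\ge\frac{\ell\Phi}{2t}. \tag{3}$$

Every test has gain less than $g=\ell\Phi/(4t)$. Since $H(q)\ge2q$ for $q\le\frac12$, it differs from the union of its outline in at most $g/2$ items of $U$. Thus every test with the same outline as $X_i$ differs from $X_i$ in at most $g$ items of $U$. The new point $c_i'$ is a convex combination of such tests, so $\sum_{x\in U}|c_i'(x)-X_i(x)|\le g$.

With (3) this gives $\|c_i'-c_i\|_1\ge g\ge m/t$, and hence $\|c_i'-c_i\|_2^2\ge m/t^2$. Finally, $c_i$ has minimum norm in a convex set containing $c_i'$, so that $\|c_i'\|_2^2\ge\|c_i\|_2^2+\|c_i'-c_i\|_2^2$. □

Advice that follows these two lemmas keeps $X_i$ in $\mathcal F_i$. Since $0\le\|c_i\|_2^2\le m$, each index is named at most $t^2$ times, and at most $t^3$ attempts stall. There are at most $m/2^{\ell^2}\le m/t^4$ large classes, so an attempt reads $O(t\log m+m/t^4)$ bits. The total is $O(t^5+m/t)=O(m)$. By (2) we have proved the following.

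**Theorem 3.1** *The* TCP *has a deterministic single-exponential algorithm with performance ratio $O(\log\log\tau^*)$.*

## 4 A lower bound

Our reduction has three steps. We arrange a system of equations in a grid, turn the grid into a game, and encode the game as a TCP instance. In the last step each item takes part in many consistency checks at once. This allows the number of items to be smaller than the number of unknowns.

### 4.1 Equations on a grid

An *$(h,b)$-grid system* is a system of equations of degree at most 3 over $\mathbb F_2$, whose unknowns are placed in an $h\times h$ array with $b$ unknowns per cell. Each equation belongs to one row or one column and involves only the unknowns in it. Each row and each column has at most $hb$ equations.

**Lemma 4.1** *Let $h^5\le N$. In polynomial time one can transform*

(a) *$N$ quadratic equations in $N$ unknowns over $\mathbb F_2$ into an $(h,b)$-grid system with $b=\Theta(N/h^{4/3})$, and*

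(b) *a* 3SAT *formula with $N$ clauses into an $(h,b)$-grid system with $b=\Theta(N/h^2)$,*

*such that the grid system is solvable if and only if the input is.*

PROOF. In both cases we fill the cells with unused unknowns as needed.

(a) Let $g=\lfloor h^{1/3}\rfloor$ and $\nu=h\lceil N/(gh)\rceil$. After padding, the unknowns form vectors $x_1,\dots,x_g\in\mathbb F_2^\nu$, and the equations read
$$\sum_{i,j}Q_{ijk}(x_i,x_j)=0\qquad(k=1,\dots,g),$$
where each $Q_{ijk}$ is a quadratic map into $\mathbb F_2^\nu$.

Give each triple $(i,j,k)$ its own row. It contains a copy of $x_i$, a copy of $x_j$, and a vector $y_{ijk}$, with $\nu$ equations stating that $y_{ijk}$ is the value of $Q_{ijk}$ on these copies. Distribute the $\nu$ vector positions evenly over the columns, so that $b=3\nu/h$. For each position, require that all copies of the same $x_i$ coincide there, and that $\sum_{i,j}y_{ijk}$ vanishes there for each $k$. This takes at most $2g^3+g\le3h$ equations per position, all within one column.

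(b) At the cost of a constant factor in $N$, we may assume that each variable occurs at most three times. Distribute the variables evenly over the rows. Group the clauses according to the rows of their variables, which gives at most $(h+1)^3$ groups. Distribute each group evenly over the columns.

Create one unknown for each occurrence, in the row of its variable and the column of its clause. A cell receives $O(N/h^2+h^3)=O(N/h^2)$ unknowns. The row equations make all occurrences of a variable equal, and each clause becomes one equation of degree at most 3 in its column. □

### 4.2 An agreement game

A *game* has $p$ players and a *message length* $\beta$. Each player $u$ has an explicitly listed set of *labels*. A label $f$ of $u$ specifies a message $f[v]\in\{0,1\}^\beta$ for every other player $v$. Players $u$ and $v$ with labels $f_u$ and $f_v$ *agree* if $f_u[v]=f_v[u]$. The following lemma is proved in Appendix A.

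**Lemma 4.2** *Let $s\ge1$ and $p\ge10s^2$ be integers, and let $h=\lfloor p/(10s^2)\rfloor$. From an $(h,b)$-grid system with $b\ge h$ one can construct, in time $2^{O(p\beta)}$, a game with $p$ players and message length $\beta$, where $b\le\beta=O(s^2b\log p)$, such that:*

(a) *if the system is solvable, then some choice of labels makes all pairs agree;*

(b) *otherwise, every choice of labels for some or all of the players makes at most $2p^2/s$ pairs agree.*

As in the reduction of Lund & Yannakakis [12], equal messages will be represented by complementary sets. The sets we need form a weak version of an almost independent family [15].

**Lemma 4.3** *Let $w\ge24a2^a\beta$. In time $2^{O(a\beta)}w^{O(1)}$ one can construct sets $E(z)\subset\{1,\dots,w\}$, for $z\in\{0,1\}^\beta$, with the following property. For any disjoint $A,B\subset\{0,1\}^\beta$ with $|A|+|B|\le a$, at least $w/2^{a+1}$ points lie in no $E(z)$ with $z\in A$ and in every $E(z)$ with $z\in B$.*

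PROOF. Choose the sets uniformly and independently. For given $A$ and $B$, the number of such points is binomial with mean at least $w/2^a$. By Chernoff's bound it is too small with probability at most $\exp(-w/2^{a+3})\le e^{-3a\beta}$. There are at most $(2^{\beta+1}+1)^a\le2^{3a\beta}$ pairs $(A,B)$, so the expected number of failing pairs is less than 1.

Now fix the membership bits one at a time by the method of conditional expectations. Each conditional failure probability is a tail of a sum of $w$ independent indicators, and can be computed by dynamic programming. □

### 4.3 From the game to the TCP

For integers $a\ge2$ and $L\ge1$, put
$$s=32a^3,\qquad\kappa=16a^22^a,\qquad K=2^\kappa,\qquad p=2KL,\qquad h=\lfloor p/(10s^2)\rfloor. \tag{4}$$

**Lemma 4.4** *From an $(h,b)$-grid system with $b\ge\max\{h,K^L\}$ one can construct, in time $2^{O(m)}$, a* TCP *instance with $m$ items, where*
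$$b\le m=O(\kappa^2Khb\log p),$$
*such that:*

(a) *if the system is solvable, then there is a test cover of size at most $p+\lceil\log m\rceil$;*

(b) *otherwise, there is no test cover of size at most $ap/2$.*

PROOF. Construct the game of Lemma 4.2. Let $w=RK^{L-1}$ be the smallest multiple of $K^{L-1}$ that is at least $\kappa\beta$. Since $K^L\le b\le\beta$, we have $w\le2\kappa\beta$. Since $\kappa\ge24a2^a$, we can construct the sets $E(z)$ of Lemma 4.3.

*Items.* Decompose the complete graph on the players into $p-1$ perfect matchings. Divide each matching into $L$ *batches* of $K$ edges, and number the edges in each batch. A *type* is a pair consisting of a matching and a number in $\{1,\dots,R\}$. An item $x$ consists of a type and a vector $\theta\in\{1,\dots,K\}^L$. Thus
$$m=(p-1)RK^L=(p-1)Kw.$$
The stated bound follows from $p=O(s^2h)$, the bound on $\beta$, and $s^4=O(\kappa)$.

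Each item $x$ has $L$ *slots* $(x,1),\dots,(x,L)$. Slot $(x,j)$ is owned by edge number $\theta_j$ in batch $j$ of the matching of $x$. Every edge owns exactly $w$ slots, which we identify with $1,\dots,w$ in any order.

*Tests.* A label $f$ of player $u$ *marks* certain slots of the edges $\{u,v\}$. If $u<v$, it marks those in $E(f[v])$. If $u>v$, it marks those outside $E(f[v])$. For every label of every player we create a test, consisting of the items that have a slot marked by this label. We also create at most $\lceil\log m\rceil$ *type tests*, which give the type of an item in binary. Since $m\ge p\beta\ge a\beta$, the construction takes time $2^{O(m)}$.

*Proof of* (a). Take the type tests and the tests of $p$ labels on which all pairs agree. Then every slot is marked by one of the ends of its edge. Items of different types are separated by a type test.

Let $x$ and $x'$ have the same type, with $\theta_j\ne\theta_j'$. Let $u$ be the player who marks $(x,j)$. The matching of this type has only one edge at $u$, and this edge owns no slot of $x'$. So the test of $u$ contains $x$ but not $x'$.

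*Proof of* (b). Suppose that the system is unsolvable and that a test cover of size at most $ap/2$ exists. For each of its tests other than the type tests, select a player and a label that produce it. Let $n_u$ be the number of selected labels of $u$. From now on only these labels mark slots. We first show that many slots are unmarked.

The average of $n_u+n_v$ over all edges $\{u,v\}$ is at most $a$. Call an edge *light* if $n_u+n_v\le a$. By Markov's inequality, at least a fraction $1/(a+1)\ge1/(2a)$ of the edges are light.

Call a light edge *consistent* if some selected labels of its two ends agree. Let each player with $n_u>0$ draw one of its selected labels at random. The ends of a consistent edge then agree with probability at least $1/a^2$. By Lemma 4.2(b) there are at most $2a^2p^2/s$ consistent edges. This is at most a fraction $8a^2/s=1/(4a)$ of all edges.

So at least a fraction $1/(4a)$ of the edges are light and not consistent. On such an edge the two ends send disjoint sets of messages, at most $a$ in total, and Lemma 4.3 applies. The fraction of unmarked slots is therefore at least
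$$\delta=\frac1{4a}\cdot\frac1{2^{a+1}}=\frac{2a}{\kappa}.$$

We now show that the signatures carry too little information. Choose an item $x$ uniformly at random, and let $Z_j$ be the set of selected labels that mark $(x,j)$. The type and $Z_1,\dots,Z_L$ determine the signature of $x$, and hence $\theta$. In terms of Shannon entropy,
$$L\kappa=H(\theta\mid\text{type})\le\sum_{j=1}^LH(Z_j\mid\text{type}). \tag{5}$$

Given the type, $Z_j$ has the following prefix code. One bit tells whether $Z_j$ is empty. If it is not, $\kappa$ bits give $\theta_j$ and thereby the edge $\{u,v\}$ that owns the slot. Then $n_u+n_v$ bits tell which selected labels of $u$ and $v$ mark it.

For uniformly random $j$, the slot $(x,j)$ and its edge are uniformly distributed. The average code length is thus at most
$$1+(1-\delta)\kappa+a=\kappa+1-a<\kappa.$$
Since entropy is at most expected code length, this contradicts (5). □

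### 4.4 Inapproximability

**Theorem 4.1** *Suppose that, for some $\epsilon>0$, the* TCP *has a single-exponential algorithm with performance ratio $(\frac12-\epsilon)\log\log\tau^*+O(1)$. Then the solvability of $N$ quadratic equations in $N$ unknowns over $\mathbb F_2$ can be decided in time $2^{O(N/(\log N)^{1/5})}$.*

PROOF. We may assume that $\epsilon<\frac12$ and that $N$ is large. In (4), take the largest $a$ for which $K\le(\log N)^{1/10}$, and take $L=\lfloor\log N/(2\kappa)\rfloor$. Then
$$\kappa=\Theta(\log\log N),\qquad a=(1-o(1))\log\log\log N,\qquad K^L\le\sqrt N.$$
Since $K/(\kappa s^2)\to\infty$, we also have $\log N=o(h)$ and $h\le p\le(\log N)^{11/10}$.

Lemma 4.1(a) gives a grid system with $b\ge\sqrt N$ and $hb=O(N/(\log N)^{1/3})$. Lemma 4.4 turns it into a TCP instance with
$$m=O\big(N(\log\log N)^3(\log N)^{1/10-1/3}\big)=O\big(N/(\log N)^{1/5}\big).$$
If this instance has no test cover at all, the equations are unsolvable. Otherwise we run the assumed algorithm.

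If the equations are solvable, then $\tau^*\le(1+o(1))p$, and so $\log\log\tau^*\le(1+o(1))a$. The algorithm returns at most $(\frac12-\epsilon+o(1))ap<ap/2$ tests. If they are unsolvable, it returns more than $ap/2$ tests. The total time is $2^{O(m)}$. □

Theorems 3.1 and 4.1 together answer our question.

**Theorem 4.2** *Under Hypothesis* Q, *the best performance ratio of a single-exponential algorithm for the* TCP, *as a function of $\tau^*$, has order $\log\log\tau^*$. In particular, no such algorithm has a constant performance ratio.*

Under Hypothesis Q, the reformulation of the TCP as an SCP on item pairs thus has no substitute with $O(m)$ elements. This remains true if the reduction may take single-exponential time and lose any constant factor in the objective.

Sparse systems fit into a grid with less overhead, which permits a larger gap.

**Theorem 4.3** *Suppose that the* TCP *has a single-exponential algorithm with performance ratio $o(\log\log m)$. Then, for every $\epsilon>0$,* 3SAT *with $N$ clauses can be decided in time $2^{O(N/(\log N)^{1-\epsilon})}$.*

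PROOF. Let $\epsilon<1$ and let $N$ be large. In (4), take the largest $a$ for which $\kappa\le(\log N)^{\epsilon/5}$, and take $L=\lfloor\log N/(2\kappa)\rfloor$. Then $a=\Theta(\log\log N)$, $\log p=O(\kappa)$, and $p=N^{o(1)}$. Since $s^2=O(\kappa)$, we have $h=\Omega(K\log N/\kappa^2)$.

Lemma 4.1(b) gives a grid system with $b\ge\sqrt N\ge\max\{h,K^L\}$ and $hb=O(N/h)$. Lemma 4.4 gives a TCP instance with
$$m=O(\kappa^3KN/h)=O(\kappa^5N/\log N)=O\big(N/(\log N)^{1-\epsilon}\big).$$
If the formula is satisfiable, then $\tau^*\le(1+o(1))p$, and the algorithm returns $o(ap)$ tests. Otherwise there is no test cover of size at most $ap/2$. □

## References

[1] L. Babai, L. Fortnow, L.A. Levin, M. Szegedy (1991). Checking computations in polylogarithmic time. *Proceedings of the 23rd ACM Symposium on Theory of Computing*.

[2] P. Berman, B. DasGupta, M.-Y. Kao (2005). Tight approximability results for test set problems in bioinformatics. *Journal of Computer and System Sciences 71*, 145–162.

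[3] D. Chakraborty, F. Foucaud, D. Majumdar, P. Tale (2025). Structural parameterization of locating-dominating set and test cover. *Algorithms and Complexity, CIAC 2025*.

[4] M. Cygan, M.M. Halldórsson, G. Kortsarz (2020). Tight bounds on subexponential time approximation of set cover and related problems. arXiv:2008.05374.

[5] M. Cygan, Ł. Kowalik, M. Wykurz (2009). Exponential-time approximation of weighted set cover. *Information Processing Letters 109*, 957–961.

[6] K.M.J. De Bontridder, B.V. Halldórsson, M.M. Halldórsson, C.A.J. Hurkens, J.K. Lenstra, R. Ravi, L. Stougie (2003). Approximation algorithms for the test cover problem. *Mathematical Programming 98*, 477–491.

[7] I. Dinur (2021). Improved algorithms for solving polynomial systems over GF(2) by multiple parity-counting. *Proceedings of the 32nd ACM-SIAM Symposium on Discrete Algorithms*.

[8] A. Frieze, R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica 19*, 175–220.

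[9] V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu (2024). Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870.

[10] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan (1979). Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady 20*, 1108–1111.

[11] M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi (2026). After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668.

[12] C. Lund, M. Yannakakis (1994). On the hardness of approximating minimization problems. *Journal of the ACM 41*, 960–981.

[13] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch (2026). ETH is dead, long live SH. arXiv:2611.02650.

[14] B.M.E. Moret, H.D. Shapiro (1985). On minimizing a set of tests. *SIAM Journal on Scientific and Statistical Computing 6*, 983–1003.

[15] J. Naor, M. Naor (1993). Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing 22*, 838–856.

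[16] R. Raz, S. Safra (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proceedings of the 29th ACM Symposium on Theory of Computing*, 475–484.

## A Analysis of the agreement game

We prove Lemma 4.2. The encoding by polynomials follows Babai et al. [1], and vector-valued polynomials are used for a similar purpose by Guruswami et al. [9]. The observation that agreement between planes is nearly transitive is due to Raz & Safra [16].

*Preparation.* Let $\mathbb F$ be a field of characteristic 2 with $q$ elements, where $p\le q<2p$. Identify the players with $p$ elements of $\mathbb F$, and fix $I\subset\mathbb F$ with $|I|=h$. For each unknown $x$, add the equation $x^2=x$ to its row. Solvability over $\mathbb F$ is then equivalent to solvability over $\mathbb F_2$.

Let $b'=\lceil2b/h\rceil\le3b/h$. Pad each cell to $hb'$ unknowns, and pad each row and column to $h^2b'$ equations. An assignment is now a map $X:I^3\to\mathbb F^{b'}$, whose first two arguments give the row and the column.

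For a map $W$ of three arguments, let $W[d,u]$ be the array of its values at the points whose $d$th argument is $u$ and whose other two arguments lie in $I$. The system takes the form
$$P_{d,i}(X[d,i])=0\qquad(d=1,2;\ i\in I),$$
where each $P_{d,i}$ is a polynomial map of degree at most 3 from $(\mathbb F^{b'})^{I\times I}$ to itself. Let $\lambda_i$, for $i\in I$, be the Lagrange basis polynomials on $I$, and let $V(u)=\prod_{i\in I}(u-i)$.

*The game.* Call a polynomial map *low* if it has degree less than $3h$ in each variable. Let $\Omega_u\subset\mathbb F^3$ be the union of the three planes on which some coordinate equals $u$. A label of $u$ is the restriction to $\Omega_u$ of a low map $(X,W_1,W_2):\mathbb F^3\to\mathbb F^{3b'}$ that satisfies
$$\sum_{i\in I}\lambda_i(u)\,P_{d,i}(X[d,u])=V(u)\,W_d[d,u]\qquad(d=1,2). \tag{6}$$
This condition involves only values on $\Omega_u$.

The message to $v$ lists, in a fixed order, the values on $\Omega_u\cap\Omega_v$, which is a union of six axis-parallel lines. We can take $\beta=18qb'\log q$. Since $h\le p\le20s^2h$, we have $b\le\beta=O(s^2b\log p)$.

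There are at most $2^{p\beta}$ functions from $\Omega_u$ to $\mathbb F^{3b'}$. For each of them we can check (6) directly, and decide by linear algebra whether it extends to a low map. This gives the time bound.

*Proof of* (a). Extend a solution $X$ to a polynomial map of degree less than $h$ in each variable. As a polynomial in $u$, the left side of (6) has degree less than $4h$ and vanishes on $I$. It is therefore $V(u)$ times a polynomial of degree less than $3h$. This quotient defines $W_d[d,u]$, and interpolation in the other two variables gives a low map $W_d$. The restrictions of $(X,W_1,W_2)$ are labels on which all pairs agree.

*Proof of* (b). Assume that the system is unsolvable, and fix labels $f_u$ for some of the players. Let $G$ be the graph on these players whose edges are the agreeing pairs. We establish two properties of $G$.

First, two nonadjacent vertices $u$ and $v$ have fewer than $3h\le p/s^2$ common neighbors. Indeed, $f_u$ and $f_v$ differ on one of their six common lines, say on $\{(u,v,z):z\in\mathbb F\}$. Both have degree less than $3h$ on it, so they coincide at fewer than $3h$ of its points. For a common neighbor $z$, both equal $f_z$ at $(u,v,z)$.

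Second, every clique has fewer than $10h\le p/s^2$ vertices. Suppose that $C$ is a clique with $|C|\ge10h$. Its labels define a single function on $C^3$. Every axis-parallel line of $C^3$ lies in $\Omega_u$ for some $u\in C$, so the function has degree less than $3h$ on that line. By interpolation in one variable at a time, it is the restriction of a low map $(X,W_1,W_2)$.

For $u\in C$, this map coincides with $f_u$ on a $C\times C$ grid in each plane of $\Omega_u$, and hence on all of $\Omega_u$. So it satisfies (6) for every $u\in C$. Both sides of (6) have degree less than $10h$ in $u$, so (6) holds identically. Substituting $u=i\in I$ gives $P_{d,i}(X[d,i])=0$. The system is then solvable, a contradiction.

Now suppose that $G$ has more than $2p^2/s$ edges. Repeatedly delete vertices of degree at most $2p/s$. What remains is a nonempty induced subgraph $G'$ in which all degrees exceed $2p/s$.

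If $G'$ had $s$ independent vertices, then by the first property their neighborhoods would cover more than $2p-\binom s2p/s^2>p$ vertices. So a maximum independent set $S$ of $G'$ has fewer than $s$ vertices.

Take $u\in S$, and consider its neighbors in $G'$ that are adjacent to no other vertex of $S$. By the first property there are more than $2p/s-s\cdot p/s^2=p/s$ of them. They form a clique, since two nonadjacent ones could replace $u$ and enlarge $S$. This contradicts the second property. □
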